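# Information Sharing in Algorithm Portfolios for Noisy Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A portfolio for noisy optimization runs several solvers and periodically selects one of them. Comparing the solvers with a *lag* is known to give the convergence rate of the best one. *Sharing* means that the selected solver also hands its current point to all the others.

We determine what sharing does to the rate, for finite-difference gradient solvers on smooth strongly convex functions. With the usual lags and polynomially spaced comparisons, the portfolio has exactly the slope of its *worst* solver, however accurate the comparisons are. Without lag, in an explicit range of parameters, the slope depends only on the worst solver and on the comparison budget, and it can be better than that of every solver. For rare sharing, we characterize the schedules that preserve the best slope. Selection mistakes reproduce like a branching process, whose critical constant we compute on the sphere function.

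## 1 Introduction

Algorithm Selection (AS) chooses among several solvers while a problem is being solved. When the objective function is noisy, two good points are expensive to tell apart. Cauwet, Liu, Rozière and Teytaud [1], extending [2], avoid this cost by comparing old recommendations. They prove that their portfolio, NOPA, has the convergence slope of its best solver.

They also test a version with sharing, for which they give no theorem. The outcome is mixed, and in one test sharing destroys most of the performance. This is surprising, since the point being copied comes from the solver that was judged best. We ask: *what is the slope of a portfolio with sharing, and how often can it share without losing the best slope?*

### 1.1 Noisy optimization

We consider additive noise of constant variance. The classical solvers for this case follow a gradient estimated by finite differences [3,4]. Their regret decreases like $t^{-\alpha}$, where $\alpha\in(0,1)$ depends on the tuning. Two of the four solvers in the main portfolio of [1] are of this kind.

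### 1.2 Algorithm selection with sharing

**Migration.** Exchanging points is standard in population-based portfolios [5]. For island models, the effect of the migration interval has been analyzed on noise-free discrete problems [6].

**Population Based Training.** This method [7] periodically overwrites weak training runs with strong ones. Its greediness is well documented [8]. Experiments in [9] relate it to the frequency of copying, and show that copying can help even among identically tuned runs. Theory includes bandit bounds for a variant [10] and a two-time-scale population model [11]. Short-horizon bias [12] favors steps that are too cautious, whereas the failure found below is caused by the noisiest solver.

**Noise as temperature.** Noisy comparisons are known to act like a temperature [13], and to leave evolution strategies with a residual error proportional to the noise level [14]. This is the intuition behind Theorem 2.

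We know of no earlier determination of the slope of a noisy portfolio with sharing. Let $-\alpha^*$ and $-\alpha$ be the best and worst slopes among the solvers, and let $r_n$ be the time of the $n$th comparison. Our results are as follows.

1. With $r_n=\lceil n^r\rceil$ and the lags used in [1], enabling sharing changes the slope from $-\alpha^*$ to $-\alpha$ (Theorem 1).
2. Without lag and with $\lceil n^s\rceil$ resamplings, the slope is $-\max(\alpha,\frac{s}{2r})$ whenever $\frac s{2r}<\alpha+\frac1r$ (Theorem 2).
3. Suppose that the points compared are those reached just before an earlier sharing, and that $r_n/r_{n-1}\ge2$ is non-decreasing. The best slope is guaranteed in all cases if and only if this ratio grows faster than every power of $n$ (Theorem 3 and Corollary 1).
4. For two solvers on the sphere, an explicit reproduction number separates success from failure, with threshold $1$ (Theorem 4).

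### 1.3 Outline of this paper

Section 2 contains the model and the proofs. Section 3 relates them to the experiments of [1], and Section 4 states what remains open.

## 2 Algorithms and analysis

### 2.1 Notations

We write "a.s." for almost surely and "w.h.p." for with probability tending to $1$. Positive constants $c,C$ may change from line to line, and $x\asymp y$ means $cy\le x\le Cy$.

An evaluation at $x\in\mathbb R^d$ returns $F(x)$ plus an independent standard Gaussian. The function $F$ is $C^2$, with $\mu I\preceq\nabla^2F\preceq\Lambda I$ and $\mu>0$. For the analysis we place its minimum at $F(0)=0$. Then $F(x)\asymp\|x\|^2$ and $\|\nabla F\|^2\ge2\mu F$.

### 2.2 Definitions and criteria

**Definition 1 (Solvers).** There are $M\ge2$ solvers, with fixed initial points. Step $t$ of solver $i$ is
$$x\mapsto x-\frac1tG_{i,t}(x)+b_i\,t^{-(1+\alpha_i)/2}\,\xi_{i,t}.$$
The $\xi_{i,t}$ are independent standard Gaussian vectors, $b_i>0$ and $0<\alpha_i<1$. The maps $G_{i,t}$ are deterministic and $L$-Lipschitz, and
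$$\sup_x\|G_{i,t}(x)-a_i\nabla F(x)\|\le Ct^{-\alpha_i/2},\qquad 2a_i\mu>\alpha_i .$$
We number the solvers so that $\alpha^*=\alpha_1\ge\dots\ge\alpha_M=\alpha$.

Fabian's algorithm has this form (Appendix A).

**Definition 2 (Slopes).** The simple regret $SR_t$ is the value of $F$ at the point recommended at time $t$. The *slope* is the limit in probability of $\log SR_t/\log t$, when it exists. The *upper slope* is the random variable $\bar s=\limsup_t\log SR_t/\log t$.

### 2.3 Portfolio algorithm

Fix integer times $0=r_0<r_1<\cdots$, lagged times $\ell_n=\mathrm{LAG}(r_n)\le r_n$, and resampling numbers $s_n$. *Block $n$* is the time interval $(r_{n-1},r_n]$.

> **Algorithm 1 (NOPA with sharing).** For $t=1,2,\dots$:
> 1. Each solver $i$ makes step $t$ and records the resulting point $X_{i,t}$.
> 2. If $t=r_n$, evaluate each $X_{i,\ell_n}$ exactly $s_n$ times. Let $I_n$ be the solver with the smallest average, and put $S_n=X_{I_n,r_n}$.
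> 3. *(Sharing.)* If $t=r_n$, every solver makes its next step from $S_n$.
> 4. Recommend $X_{I_n,t}$, where $n$ is the latest comparison.

This is NOPA with the sharing rule of [1, Algorithm 3], except that we synchronize the solvers by steps rather than by evaluations. A step costs a bounded number of evaluations. So our slopes are also slopes in the total number of evaluations whenever $\sum_{k\le n}s_k=O(r_n)$, as in all examples below.

With independent standard Gaussians $\zeta_{i,n}$, the selection is
$$I_n=\arg\min_i\big\{F(X_{i,\ell_n})+\zeta_{i,n}/\sqrt{s_n}\big\}.$$
Let $\mathcal F_t$ be generated by *all* the $\zeta_{i,n}$ and by the $\xi_{i,j}$ with $j\le t$. Then $I_n$ is $\mathcal F_{\ell_n}$-measurable.

**Definition 3 (Switched run).** A switched run $(y_t)_{t\ge u}$ starts at an $\mathcal F_u$-measurable point. At time $t$ it makes the step of solver $J_t$, where $J_t$ is $\mathcal F_{t-1}$-measurable.

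The *ancestry* of $X_{i,t}$ follows solver $I_n$ on each block $n$ with $r_n<t$, and solver $i$ afterwards. If $\ell_n\le r_{n-1}$ for all $n>N$, it is a switched run from time $r_N$.

### 2.4 Theoretical analysis

#### 2.4.1 Preliminary

In the next two lemmas, $u$ is larger than a suitable constant. The first is the usual stochastic approximation estimate, as in [4].

**Lemma 1.** *There is $c_0\in(0,1]$ such that a switched run using only solvers with $\alpha_i\ge\beta$ satisfies, for $0\le\beta'<\beta$,*
$$\mathbb E[F(y_t)\mid\mathcal F_u]\le(u/t)^{\beta+c_0}F(y_u)+C(t-u)t^{-1-\beta},\tag{1}$$
$$\mathbb P\Big(\sup_{t\ge u}t^{\beta'}F(y_t)\ge1\ \Big|\ \mathcal F_u\Big)\le u^{\beta'}F(y_u)+Cu^{\beta'-\beta}.\tag{2}$$

*Proof.* Put $x=y_{j-1}$, $i=J_j$ and $G=G_{i,j}(x)$. For fixed $\varepsilon>0$ and large $j$, smoothness and Young's inequality give
$$\begin{aligned}\mathbb E[F(y_j)\mid\mathcal F_{j-1}]&\le F(x)-\frac{\langle\nabla F(x),G\rangle}j+\frac{\Lambda\|G\|^2}{2j^2}+Cj^{-1-\beta}\\&\le F(x)-\frac{a_i-\varepsilon}j\|\nabla F(x)\|^2+Cj^{-1-\beta}.\end{aligned}$$
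For small $\varepsilon$ and $c_0$, this is at most $(1-1/j)^{\beta+c_0}F(x)+Cj^{-1-\beta}$. Multiplying by $j^{\beta+c_0}$ and summing gives (1). Moreover $j^{\beta'}F(y_j)+C\sum_{k>j}k^{\beta'-1-\beta}$ is a nonnegative supermartingale, and its maximal inequality gives (2). ∎

**Lemma 2.** *Let $0<\eta\le1$, $u<v\le t$ and $v\le(1+\eta)u$. Suppose that $J_{u+1},\dots,J_t$ are all $\mathcal F_u$-measurable, and put $V=\sum_{u<j\le v}b_{J_j}^2\,j^{-1-\alpha_{J_j}}$. Then*
$$\mathbb P\big(\|y_t\|^2\le\eta\,(v/t)^{4L}V\ \big|\ \mathcal F_u\big)\le C\sqrt\eta .$$

*Proof.* Condition on $\mathcal F_u$ and on the noise after time $v$. Step $j$ multiplies distances by at least $1-L/j\ge e^{-2L/j}$. Hence the values of $y_v$ for which the event holds lie in a fixed ball of radius $2\sqrt{\eta V}$.

Let $W_j$ be the sum of the noise terms over $(u,j]$, and $W^*=\max_{j\le v}\|W_j\|$. Let $\bar y$ be the run from $y_u$ with these terms removed. Gronwall's inequality gives
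$$\|y_v-\bar y_v-W_v\|\le(e^{L\eta}-1)W^*.$$
By Kolmogorov's inequality, $W^*\le\sqrt{V/\eta}$ except with probability $d\eta$. When this bound holds, the event forces $W_v\sim N(0,VI)$ into a fixed ball of radius $C\sqrt{\eta V}$. That has probability at most $C\sqrt\eta$. ∎

In particular, take $v=t$, $u=\lceil t/(1+\eta)\rceil$ and $\eta\ge4/t$. If all solvers used on $(u,t]$ have $\alpha_i\le\beta$, then $V\ge c\eta t^{-\beta}$, so
$$\mathbb P\big(F(y_t)\le c\eta^2t^{-\beta}\big)\le C\sqrt\eta .\tag{3}$$
We first recover the guarantee of [1] in this model.

**Proposition 1.** *Without sharing, solver $i$ has slope $-\alpha_i$. If $\ell_n\to\infty$ and $s_n/\ell_n^2\to\infty$, the portfolio without sharing has slope $-\alpha^*$.*

*Proof.* The first claim follows from (1) and from (3) with $\eta=1/\log t$. So, w.h.p., every solver with $\alpha_i<\alpha^*$ trails solver 1 by at least $1/\ell_n$ at time $\ell_n$. The comparison errors are $o(1/\ell_n)$ in probability. ∎

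The next lemma describes what sharing changes. Just after a sharing, all solvers leave the same point, and the worst one takes the lead with probability bounded away from zero.

**Lemma 3.** *Let $r_n=\lceil n^r\rceil$ with $r>1$. There is $p>0$ such that the following holds for large $k$. Put $u=r_k$, take an integer $1\le h\le r_{k+1}-r_k$, and put $\sigma^2=hu^{-1-\alpha}$. On the event*
$$\sigma^2\log^2u\le F(S_k)\le\sqrt k\,u^{-\alpha},\tag{4}$$
*with conditional probability at least $p$ given $\mathcal F_u$,*
$$F(X_{i,t})-F(X_{M,t})\ge c\,\sigma\sqrt{F(S_k)}\qquad\text{for all }i<M\text{ and }t\in[u+h/2,\,u+h].$$

*Proof.* Put $x=S_k$, $e=\nabla F(x)/\|\nabla F(x)\|$ and $t_1=u+\lceil h/2\rceil$. Let $W_{i,t}$ be the sum of the noise terms of solver $i$ over $(u,t]$. All maxima below are over $t\le u+h$.

For a large constant $K$, each of the events
$$\max_t\|W_{i,t}\|\le K\sigma\quad(i<M),\qquad\max_{t\ge t_1}\|W_{M,t}-W_{M,t_1}\|\le K\sigma$$
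has probability at least $1/2$. The Gaussian $\langle W_{M,t_1},e\rangle$ has variance $\asymp\sigma^2$, so it is below $-3K\sigma$ with probability at least $c$. These events are independent, so their intersection has probability at least some constant $2p$. For a large constant $K'$, we may also require $\max_t\|W_{M,t}\|\le K'\sigma$ and keep probability $p$.

We have $\|G_{i,t}(y)\|\le C(\|y\|+u^{-\alpha/2})$ and $h/u\le C/k$. On our event, Gronwall's inequality and (4) give
$$\|X_{i,t}-x-W_{i,t}\|\le C\frac hu\big(k^{1/4}u^{-\alpha/2}+\sigma\big)\le Ck^{-1/4}\sigma .$$
By Taylor's formula, for $t\ge t_1$ and $i<M$,
$$F(X_{i,t})-F(X_{M,t})\ge(K-o(1))\,\sigma\|\nabla F(x)\|-C\sigma^2 .$$
The lower bound in (4) makes the last term negligible. ∎

#### 2.4.2 Frequent sharing with lag: the worst slope

**Theorem 1.** *Let $r_n=\lceil n^r\rceil$ with $r>1$, and let $(s_n)$ be arbitrary. Assume one of the following:*

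- *(a) $\mathrm{LAG}(t)=\lceil t^\lambda\rceil$, with $0<\lambda<1$ and $\lambda r(\alpha^*-\alpha)<1$;*
- *(b) $\mathrm{LAG}(t)=\lceil\log t\rceil$.*

*Then, in Algorithm 1, $\log F(X_{i,t})/\log t\to-\alpha$ in probability for every $i$. In particular, the portfolio has slope $-\alpha$.*

Informally, the worst solver leads briefly after a sharing. The lag later turns these leads into selections, which move the shared point away from the optimum. From there, the leads of the worst solver last longer, and the effect grows.

*Proof.* By (1), applied to the ancestry, $\mathbb EF(X_{i,t})\le Ct^{-\alpha}$. This gives the upper bound.

Let $H(\theta)$ be the statement that, for all $i$ and $\varepsilon>0$, w.h.p. $F(X_{i,t})\ge t^{-\alpha-\theta-\varepsilon}$. We must prove $H(0)$. Throughout, $\eta=1/\log t$. The selections before time $t$ are $\mathcal F_{\mathrm{LAG}(t)}$-measurable, so (3) gives $H(\alpha^*-\alpha)$.

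**Step 1: leads become selections.** Call $n$ *favorable* if $\zeta_{M,n}=\min_i\zeta_{i,n}$. If solver $M$ is strictly best at time $\ell_n$ and $n$ is favorable, then $I_n=M$, whatever $s_n$ is.

Indices are favorable independently, with probability $1/M$. By Hoeffding's inequality and Borel–Cantelli, the following holds a.s. for large $n$: every interval of at least $\log^2n$ indices starting at $n$ has a proportion at least $1/(2M)$ of favorable ones.

**Step 2: there are many leads.** Assume $H(\theta)$ and take $\max(\theta,1/r)<\theta'<1$. Put $h_k=\lceil r_k^{1-\theta'}\rceil$, which is at most $r_{k+1}-r_k$ for large $k$. Call $k$ *inverted* if solver $M$ is strictly best throughout $[r_k+h_k/2,\,r_k+h_k]$.

For $h=h_k$ we have $\sigma^2\asymp r_k^{-\alpha-\theta'}$. So (4) holds w.h.p., by $H(\theta)$ and the upper bound. Let $\mathcal K$ be a deterministic set of indices whose size and minimum tend to infinity. By Markov's inequality, the proportion of $k\in\mathcal K$ violating (4) tends to $0$ in probability. The martingale sum
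$$\sum_{k\in\mathcal K}\big(\mathbf 1_{k\text{ inverted}}-\mathbb P(k\text{ inverted}\mid\mathcal F_{r_k})\big)$$
has variance at most $|\mathcal K|$. Lemma 3 therefore shows that, w.h.p., at least $p|\mathcal K|/2$ members of $\mathcal K$ are inverted.

**Step 3: case (a).** Assume $H(\theta)$ with $\theta\le\alpha^*-\alpha$. Take $\theta'$ as in Step 2, close enough to $\max(\theta,1/r)$ that $\lambda r\theta'<1$. Put $u=\lceil t/(1+\eta)\rceil$, and let $u_1$ be the first comparison time at or after $u$. The set
$$\mathcal K=\{k:[r_k,r_{k+1}]\subset[u_1^\lambda+1,\ t^\lambda-1]\}$$
has size $\asymp\eta t^{\lambda/r}$.

For $k\in\mathcal K$, consider the $n$ with $\ell_n\in[r_k+h_k/2,\,r_k+h_k]$. They form an interval of $\asymp t^{1/r-\lambda\theta'}$ indices, a positive power of $t$. These intervals are disjoint for distinct $k$. The corresponding blocks lie in $(u,t)$ and have length $\asymp t^{1-1/r}$.

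By Steps 1 and 2, w.h.p. the ancestry of $X_{i,t}$ uses solver $M$ for at least $c\eta\,t^{1-\lambda(\theta'-1/r)}$ steps of $(u,t]$. In Lemma 2 with $v=t$, we thus have w.h.p.
$$V\ge c\eta\,t^{-\alpha-\lambda(\theta'-1/r)}.$$
Letting $\theta'$ decrease to $\max(\theta,1/r)$ gives
$$H(\theta)\ \Longrightarrow\ H\big(\lambda\max(\theta-1/r,\,0)\big).$$
At most $\lceil r\rceil$ applications give $H(0)$.

**Step 4: case (b).** Fix $\varepsilon\in(0,1)$. Apply Step 2 with $\theta=\alpha^*-\alpha$ to
$$\mathcal K=\{k:[r_k,r_{k+1}]\subset[(1-\varepsilon)\log t,\ \log t-1]\}.$$
W.h.p. some $k\in\mathcal K$ is inverted. For the first such $k$, put $v=\lfloor e^{r_k+h_k}\rfloor\in[t^{1-\varepsilon},t)$ and $u=\lceil v/(1+\eta)\rceil$.

There are $\asymp\eta v^{1/r}$ comparisons in $(u,v]$, and all have $\ell_n=r_k+h_k$. By Step 1, w.h.p. $V\ge c\eta v^{-\alpha}$. The times $u,v$ and the selections before $t$ are $\mathcal F_{\lceil\log t\rceil}$-measurable, so Lemma 2 applies for each value of $v$. It gives, w.h.p., $F(X_{i,t})\ge c\eta^2t^{-\alpha-4L\varepsilon}$. This proves $H(0)$. ∎

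**Example 1.** The experiments of [1] use $r_n=\lceil n^{4.2}\rceil$, $\mathrm{LAG}(t)=\lceil t^{1/4.2}\rceil$ and $s_n=\lceil n^{2.2}\rceil$. This choice satisfies the assumptions of both Proposition 1 and Theorem 1, as does [1, Example 1]. For the pair Fabian1, Fabian2 of [1] on the sphere, enabling sharing changes the slope from $-0.8$ to $-0.02$.

#### 2.4.3 Frequent sharing without lag

**Theorem 2.** *Let $\ell_n=r_n=\lceil n^r\rceil$ and $s_n=\lceil n^s\rceil$, with $r>1$ and $0\le\frac s{2r}<\alpha+\frac1r$. Then*
$$\frac{\log SR_{r_n}}{\log r_n}\to-\max\Big(\alpha,\frac s{2r}\Big)\quad\text{in probability.}$$

*Proof.* Put $F_n=F(S_n)$, $\sigma_n^2=n^{-1-r\alpha}$, $\tau_n=s_n^{-1/2}$ and $z=1+r\alpha-s/2>0$. Then $\tau_n\asymp n^z\sigma_n^2$. We must show that $\log(F_n/\sigma_n^2)/\log n\to\min(1,z)$ in probability. Let $\mathcal H_n\subset\mathcal F_{r_n}$ be the history up to and including comparison $n$.

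**Step 1: one selection.** Put $v_i=F(X_{i,r_n})$, $D_n=\max_iv_i-\min_iv_i$ and $\psi_i=\mathbb P(I_n=i\mid v_1,\dots,v_M)$. We claim that
$$|\psi_i-1/M|\le CD_n/\tau_n,\qquad\sum_i\psi_iv_i\le\frac1M\sum_iv_i-c\min(D_n,D_n^2/\tau_n).\tag{5}$$
The first bound follows from the total variation distance between shifted Gaussians. For the second, write
$$\sum_iv_i-M\sum_i\psi_iv_i=\sum_{i<j}(\psi_i-\psi_j)(v_j-v_i).$$
Every term is nonnegative, by symmetry of the $\zeta_{i,n}$. The smallest value is selected with probability at least $1/M$. The largest is selected only if its $\zeta$ is minimal and lies at least $D_n/\tau_n$ below the $\zeta$ of the smallest. This has probability at most $1/M-c\min(1,D_n/\tau_n)$, which proves (5).

Combining (5) with (1),
$$\mathbb E[F_n\mid\mathcal H_{n-1}]\le\Big(\frac{r_{n-1}}{r_n}\Big)^{\alpha+c_0}F_{n-1}+C\sigma_n^2-c\,\mathbb E\big[\min(D_n,D_n^2/\tau_n)\mid\mathcal H_{n-1}\big].\tag{6}$$
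Dropping the last term and iterating gives $\mathbb EF_n\le Cn\sigma_n^2$. Also, on a window $n-m\le k\le n$ with $m\le n/2$, the process $F_k+C(n-k)\sigma_n^2$ is a nonnegative supermartingale. Hence
$$\frac{F_{n-m}+m\sigma_n^2}{U}\to0\text{ in probability}\quad\Longrightarrow\quad\max_{n-m\le k\le n}F_k\le U\text{ w.h.p.}\tag{7}$$

**Step 2: upper bound.** Let $B(y)$ state that, for every $\varepsilon>0$, w.h.p. $F_n\le n^{y+\varepsilon}\sigma_n^2$. We know $B(1)$. Assume $B(y)$ with $z<y\le1$, and put $y'=\max(y/2,z)$. For small $\varepsilon$, (7) applies with $m=\lceil n^{y'+2\varepsilon}\rceil$ and $U=n^{y+\varepsilon}\sigma_n^2$.

In this window, suppose that $C\sigma_n^2\log^2n\le F_{k-1}\le U$. Lemma 3, applied to the whole block, gives $D_k\ge c\sigma_n\sqrt{F_{k-1}}$ with conditional probability at least $p$. The term subtracted in (6) is then at least
$$cF_{k-1}\min\big(\sigma_n/\sqrt U,\ \sigma_n^2/\tau_n\big)\ge cn^{-y'-\varepsilon}F_{k-1}.$$
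So, whenever $F_{k-1}\le U$,
$$\mathbb E[F_k\mid\mathcal H_{k-1}]\le(1-cn^{-y'-\varepsilon})F_{k-1}+C\sigma_n^2\log^2n .$$
Iterating over the window,
$$\mathbb E\big[F_n\mathbf 1_{\max_kF_k\le U}\big]\le e^{-cn^\varepsilon}U+Cn^{y'+\varepsilon}\sigma_n^2\log^2n .$$
This proves $B(y')$. Finitely many repetitions give $B(\min(1,z))$.

**Step 3: lower bound.** Put $y=\min(1,z)$ and $m=\lceil n^{y-2\varepsilon}\rceil$, with $\varepsilon$ small. By (7), w.h.p. $F_k\le n^{y+\varepsilon}\sigma_n^2$ throughout the window. By Gaussian maximal bounds, w.h.p. all partial sums of the noise within its blocks have norm at most $\sigma_n\log n$. Each solver then moves by at most $C\sigma_n\log n$ per block. Thus, w.h.p., throughout the window,
$$D_k\le\bar D:=Cn^{(y+\varepsilon)/2}\sigma_n^2\log n .$$

Modify the last $m$ selections by choosing uniformly whenever $D_k>\bar D$. W.h.p. this changes nothing. Compare the result with the process whose last $m$ selections are all uniform and independent. By (5) and the chain rule, the relative entropy of the former with respect to the latter is at most
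$$Cm\bar D^2/\tau_n^2\le Cn^{-\varepsilon}\log^2n\to0 .$$
By Pinsker's inequality, it suffices to treat uniform selections. These can be drawn in advance, so Lemma 2 applies with $u=r_{n-m}$, $v=t=r_n$ and $\eta=1/\log n$. W.h.p. $V\ge cm\sigma_n^2$, and hence w.h.p. $F_n\ge n^{y-3\varepsilon}\sigma_n^2$. ∎

**Application 1 (A portfolio that beats all its solvers).** Take two copies of a solver with $\alpha<1/2$, and let $r=3/(1-2\alpha)$ and $s=r-1-\varepsilon$. The comparison budget is $o(r_n)$. For small $\varepsilon>0$, the slope at comparison times is $-\frac{1+\alpha}3+\frac\varepsilon{2r}$, which is strictly better than $-\alpha$.

#### 2.4.4 Rare sharing: the best slope

The proof of Theorem 1 suggests two repairs: use long blocks, and compare only points recorded at the end of a block. From now on we assume:

- **(A1)** $q_n:=r_n/r_{n-1}\ge2$ for $n\ge2$;
- **(A2)** $\ell_n=r_{\phi(n)}$, where $\phi$ is non-decreasing and unbounded, and $\phi(n)<n$;
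- **(A3)** $\sum_n\ell_n^2/s_n<\infty$.

Condition (A3) is the summability condition of [1, Theorem 1] with $\epsilon_t=1/t$. Call comparison $n$ *accurate* if $|\zeta_{i,n}|/\sqrt{s_n}<1/(2\ell_n)$ for all $i$. The probability $\delta_n$ of inaccuracy is summable, by Chebyshev's inequality.

Without sharing, (1)–(3) and Borel–Cantelli make the proof of Proposition 1 valid a.s. along the times $r_n$. So these assumptions give $\bar s=-\alpha^*$ a.s., and any loss below is due to sharing.

**Lemma 4.** *Let $\beta=\liminf_n\alpha_{I_n}$. Then a.s. $\bar s=-\beta$ and, for large $n$ and all $i$,*
$$F(S_n)\le n^2r_n^{-\beta},\qquad F(X_{i,r_n})\ge n^{-9}r_n^{-\alpha_i}.$$

*Proof.* The second inequality follows from (3) with $\eta=n^{-4}$ and Borel–Cantelli. It implies $\bar s\ge-\beta$.

Fix a possible value of $\beta$ and a large $N$. Consider the switched run from $S_N$ that uses $I_n$ on block $n$ if $\alpha_{I_n}\ge\beta$, and solver 1 otherwise. By (1), Markov's inequality and Borel–Cantelli, it eventually satisfies the first inequality. On the event that the liminf equals $\beta$, this run passes through all later $S_n$ if $N$ is large enough.

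On that event, for $\beta'<\beta$ and large $n$, (2) bounds by $Cn^2r_n^{\beta'-\beta}$ the conditional probability that $SR_t\ge t^{-\beta'}$ for some $t\in[r_n,r_{n+1})$. The conditional Borel–Cantelli lemma gives $\bar s\le-\beta'$. ∎

**Theorem 3.** *Assume (A1)–(A3). If $\log q_n/\log n\to\infty$, then a.s. only solvers with $\alpha_i=\alpha^*$ are selected from some time on, and $\bar s=-\alpha^*$.*

*Proof.* Work on the event $\beta<\alpha^*$. By (1), Markov's inequality, Borel–Cantelli and Lemma 4, a.s. for large $n$,
$$F(X_{1,r_n})\le n^2\big(q_n^{-\alpha^*}F(S_{n-1})+Cr_n^{-\alpha^*}\big)\le Cn^4q_n^{\beta-\alpha^*}r_n^{-\beta}=o(n^{-9}r_n^{-\beta}).$$
So each solver with $\alpha_i=\beta$ eventually trails solver 1 by more than $1/r_n$ at time $r_n$. Comparisons are eventually accurate, so these solvers are selected finitely often. This contradicts the definition of $\beta$. ∎

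**Example 2.** Theorem 3 applies to $r_n=2^{n^2}$, $\phi(n)=\lfloor n/2\rfloor$ and $s_n=1+n^2\ell_n^2$.

#### 2.4.5 The exact threshold

We now take $F(x)=\|x\|^2$ and two solvers with the same gain, so that $G_{i,t}(x)=2ax$. We assume $\alpha_2<\alpha_1<4a$. Define
$$\nu=d\Big(2a-\frac{\alpha_2}2\Big),\qquad\kappa_d=\frac{\Gamma(d)}{\Gamma(d/2)\,\Gamma(d/2+1)},\qquad R_k=\kappa_d\sum_{n:\,\phi(n)=k}q_{n+1}^{-\nu}.$$
Informally, if solver 2 leads at time $r_k$, it is selected at every $n$ with $\phi(n)=k$. Each of these selections lets it lead again at time $r_{n+1}$ with probability about $\kappa_dq_{n+1}^{-\nu}$. Thus $R_k$ is the reproduction number of one mistake.

**Theorem 4.** *In this setting, assume (A1)–(A3) and $q_n\to\infty$.*

- *(i) If $\limsup R_k<1$, then $\bar s=-\alpha_1$ a.s.*
- *(ii) If $\liminf R_k>1$, then $\bar s$ takes each of the values $-\alpha_1$ and $-\alpha_2$ with positive probability.*

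*Proof.* By Lemma 4, a.s. $\bar s=-\alpha_2$ if $I_n=2$ infinitely often, and $\bar s=-\alpha_1$ otherwise. Write $\mathcal G_n=\mathcal F_{r_n}$. All estimates are for large indices.

**Step 1: rescaling.** Over block $n$, solver $i$ multiplies $S_{n-1}$ by $\prod_t(1-2a/t)\sim q_n^{-2a}$. It adds a centered Gaussian of covariance $V_{i,n}I$, where $V_{i,n}\sim b_i^2r_n^{-\alpha_i}/(4a-\alpha_i)$.

Put $Y_{i,n}=X_{i,r_n}/\sqrt{V_{2,n}}$ and $Z_n=Y_{I_n,n}$. Then
$$Y_{1,n}=\rho_nZ_{n-1}+\varepsilon_ng_{1,n},\qquad Y_{2,n}=\rho_nZ_{n-1}+g_{2,n},$$
where $\rho_n^d\sim q_n^{-\nu}$ and $0<\varepsilon_n\le n^{-2}$. The $g_{i,n}$ are standard Gaussian vectors, independent of each other and of $\mathcal G_{n-1}$.

Put $\Delta_n=\|Y_{1,n}\|^2-\|Y_{2,n}\|^2$. Since $k^{-4}V_{2,k}\ge1/r_k$, an accurate comparison with $\phi(n)=k$ selects solver 2 if $\Delta_k>k^{-4}$, and solver 1 if $\Delta_k<-k^{-4}$.

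For any real $x_0$, the set $\{x:|x^2-x_0|\le h\}$ has length at most $C\sqrt h$. Conditioning on everything except one coordinate of $g_{2,n}$ therefore gives
$$\mathbb P(|\Delta_n|\le n^{-4}\mid\mathcal G_{n-1})\le Cn^{-2}.\tag{8}$$
Finally, let $c_d=2^{-d/2}/\Gamma(d/2+1)$ be the volume of the unit ball times the maximal standard Gaussian density. Let $e_d=\mathbb E\|g_{2,n}\|^d=2^{d/2}\Gamma(d)/\Gamma(d/2)$. Then $\kappa_d=c_de_d$.

**Step 2: proof of (i).** Put $m_n=\mathbb P(\Delta_n\ge-n^{-4})$ and $w_n=\mathbb E\|Z_n\|^d<\infty$. Fix a small $\delta>0$. We use $(x+y)^d\le(1+\delta)x^d+Cy^d$ for $x,y\ge0$.

The event $\Delta_{n+1}>0$ confines $g_{2,n+1}$ to an independent ball of radius $\|Y_{1,n+1}\|$. Also, $I_n$ is independent of $g_{2,n}$. With (8), these two facts give
$$\begin{aligned}m_{n+1}&\le(1+\delta)c_d\,\rho_{n+1}^dw_n+Cn^{-2},\\ w_n&\le(1+\delta)e_d\,\mathbb P(I_n=2)+C\rho_n^dw_{n-1}+Cn^{-2}.\end{aligned}\tag{9}$$
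Moreover $\mathbb P(I_n=2)\le m_{\phi(n)}+\delta_n$. Since $\rho_n\to0$, the quantity $u_n=\rho_{n+1}^dw_n$ satisfies
$$u_n\le(1+\delta)^2e_d\,q_{n+1}^{-\nu}\,m_{\phi(n)}+\delta u_{n-1}+C(n^{-2}+\delta_n).$$
Sum this inequality and use the first line of (9). With $C$ independent of $N$,
$$\sum_{n\le N}m_n\le C+\frac{(1+\delta)^3}{1-\delta}\sum_{k\le N}R_km_k .$$
If $\limsup R_k<1$ and $\delta$ is small, then $\sum m_n<\infty$. By Borel–Cantelli, a.s. $\Delta_k<-k^{-4}$ eventually. Hence $I_n=1$ eventually.

**Step 3: the best slope has positive probability.** Consider the process with the same noise in which every selection is forced to be solver 1. It satisfies (9) with $\mathbb P(I_n=2)=0$, so $\sum w_n$ and $\sum m_n$ are finite.

Given all the $\xi_{i,t}$, the events "comparison $n$ would return solver 2 in this process" are independent. Each has probability less than $1$, and a.s. these probabilities are eventually at most $\delta_n$. With positive probability none occurs, and then the true and forced processes coincide.

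**Step 4: the chance of a new mistake.** Fix $K\ge1$. Put $y=\rho_{n+1}Z_n$ and $h=\rho_{n+1}\min(\|Z_n\|,K)$. By the triangle inequality, $\Delta_{n+1}>0$ whenever
$$\big\|g_{2,n+1}+hy/\|y\|\big\|<h-\varepsilon_{n+1}\|g_{1,n+1}\| .$$
This ball lies within distance $2K\rho_{n+1}=o(1)$ of the origin. For $h\le1$ and $x\ge0$ we have $(h-x)_+^d\ge h^d-dx$. Therefore
$$\mathbb P(\Delta_{n+1}>0\mid\mathcal G_n)\ge(1-o(1))\,c_dh^d-Cn^{-2}.$$
On $\{I_n=2\}\in\mathcal G_{n-1}$, the vector $Z_n$ is conditionally a shifted standard Gaussian. By Anderson's inequality [15], its norm stochastically dominates that of a centered one.

Put $E_k=\{\Delta_k>k^{-4}\}$. Given $\delta>0$, take $K$ large and use (8). On $\{I_n=2\}$ we obtain
$$\mathbb P(E_{n+1}\mid\mathcal G_{n-1})\ge\pi_{n+1}:=\big((1-\delta)\kappa_dq_{n+1}^{-\nu}-Cn^{-2}\big)_+ .\tag{10}$$

**Step 5: mistakes survive.** Assume $\liminf R_k>1$. Call $n+1$ a *child* of $\phi(n)$. For small $\delta$, there is $\vartheta>1$ such that, for all large $k$,
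$$\sum_{m\text{ child of }k}\pi_m\ge(1-\delta)R_k-C/k\ge\vartheta .$$
Take $k_0$ large. Let $T_0$ be its set of children, and $T_{j+1}$ the set of children of members of $T_j$. By (A2) and induction, $T_{j+1}$ lies entirely to the right of $T_j$. Since $q_n\to\infty$ and $R_{k_0}>1$, we have $|T_0|\to\infty$ as $k_0\to\infty$.

Work on the event $\mathcal A\in\mathcal F_0$ that all comparisons after $k_0$ are accurate. It has positive probability. Let $N_j$ count the $k\in T_j$ for which $E_k$ holds.

Put $b=\max T_j$ and condition on $\mathcal G_b$. Consider the children $m$ of these $N_j$ indices, omitting $b+1$ if it is one of them. Each has $I_{m-1}=2$ and $m-2\ge b$. The sum $\Pi$ of their $\pi_m$ is at least $\vartheta N_j-1$.

By (10), the indicators of $E_m$ for the even children stochastically dominate independent Bernoulli variables of means $\pi_m$. The same holds for the odd children. Chebyshev's inequality, applied to each class, gives
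$$\mathbb P\big(N_{j+1}<(1-2\eta)\Pi\mid\mathcal G_b\big)\le1/(\eta^2\Pi).$$
Fix $\eta>0$ and $\vartheta'$ with $1<\vartheta'<(1-2\eta)\vartheta$. Once $N_j$ exceeds a constant,
$$\mathbb P(N_{j+1}<\vartheta'N_j\mid\mathcal G_b)\le C/N_j,$$
and these constants do not depend on $k_0$.

Each $E_k$ has positive probability given $\mathcal G_{k-1}$. So $\mathcal A\cap\{N_0=|T_0|\}$ has positive probability. Given this event, the probability that some $N_{j+1}$ is below $\vartheta'N_j$ is at most
$$\frac C{|T_0|}\sum_{j\ge0}(\vartheta')^{-j}<1 .$$
With positive probability, infinitely many $E_k$ therefore occur on $\mathcal A$, and then $I_n=2$ infinitely often. ∎

**Remark 1.** Suppose instead that $q_n$ has a finite limit. Then $V_{i,n}\asymp r_n^{-\alpha_i}$, and $\rho_n$ has a limit in $(0,1)$. In Step 4, with $K=1$, the Gaussian density is bounded below on the ball, so (10) holds with a positive constant in place of $\pi_{n+1}$. Step 5 then gives $\mathbb P(\bar s=-\alpha_2)>0$ whenever $|\phi^{-1}(k)|\to\infty$. In particular, sharing at the times $2^n$ can already be too frequent.

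**Corollary 1.** *Let $(q_n)$ be non-decreasing and satisfy (A1). Then $\bar s=-\alpha^*$ a.s., for all functions and solvers of Sections 2.1–2.2 and all $\phi,(s_n)$ satisfying (A2)–(A3), if and only if $\log q_n/\log n\to\infty$.*

*Proof.* Sufficiency is Theorem 3. If the condition fails, then $q_n\le n^K$ infinitely often, for some $K$. By monotonicity, $\sum q_n^{-\nu}=\infty$ for $0<\nu\le1/K$. On the sphere, take $2ad\le1/K$ and $\alpha_2<\alpha_1<\min(1,4a)$. Let $\phi$ be constant on intervals so long that $R_k\ge k$. Apply Theorem 4(ii) if $q_n\to\infty$, and Remark 1 otherwise. ∎

**Application 2 (Logarithmic lag).** In the setting of Theorem 4, take $q_n=\lceil n^\theta\rceil$ with $\theta>0$. Let $\phi(n)=\max\{k:r_k\le\log r_n\}$ and $s_n=1+n^2\ell_n^2$. *Then $\bar s=-\alpha_1$ a.s. if and only if $\theta\nu>1$.*

*Proof.* If $\theta\nu>1$, then $\sum q_n^{-\nu}<\infty$, so $R_k\to0$. Otherwise, let $n_k$ be the first $n$ with $\log r_n\ge r_k$. Since $\log r_n\sim\theta n\log n$ and $r_{k+1}/r_k\to\infty$, we have $n_{k+1}/n_k\to\infty$. Hence $R_k\ge c\log(n_{k+1}/n_k)\to\infty$. ∎

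This schedule shares $(1+o(1))\log t/(\theta\log\log t)$ times before time $t$. Within this family, the critical number of sharings is therefore $\nu\log t/\log\log t$.

## 3 Discussion of experimental results

We report no new experiments. For the sphere in dimension 2 with additive noise, the longest runs in [1, Table 1] give these slopes.

| Fabian1 | Fabian2 | NOPA | NOPA, sharing | NOPA, sharing, no lag |
|---|---|---|---|---|
| −1.265 | −0.226 | −0.932 | −0.303 | −0.255 |

Sharing brings the portfolio close to its worst solver, as in Theorem 1. Without lag, the parameters give $s/(2r)\approx0.262$. This is close to the measured magnitude, but just outside the range of Theorem 2, which ends at $\alpha+1/r\approx0.258$ for $\alpha=0.02$.

The agreement is only suggestive. These runs are far from the asymptotic regime, and the portfolio also contains two solvers outside Definition 1.

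## 4 Conclusion

The lag works because old recommendations reveal the quality of the solvers. With sharing, they also reflect earlier selections, so one mistake can cause others. At the frequencies used in [1], this feedback gives every solver the worst slope. It dies out when sharing is rare enough, and on the sphere the threshold is exact. Without lag, sharing acts as an optimizer in its own right, and can improve a slope $-\alpha$ with $\alpha<1/2$ to nearly $-(1+\alpha)/3$.

Our results concern gradient solvers, Gaussian noise and strongly convex functions. We leave open the critical case $R_k\to1$, the lag-free regime $s/(2r)\ge\alpha+1/r$, the unequal budgets of the INOPA algorithm of [1], and multimodal functions.

## A Appendix: Fabian's algorithm

Let $f$ denote a noisy evaluation of $F$. Fix $0<\gamma<1/2$, an even integer $m\ge\frac1{2\gamma}-1$, and widths $h_t=ct^{-\gamma}$. Fabian's step [4] is $x\mapsto x-\frac atg$, where
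$$g_k=\frac1{2h_t}\sum_{j=1}^{m/2}w_j\big(f(x+u_jh_te_k)-f(x-u_jh_te_k)\big).$$
Here $e_k$ is the $k$th basis vector. The scales $u_j$ and weights $w_j$ make the formula exact for polynomials of degree at most $m$.

Put $G_t(x)=a\,\mathbb Eg$. Each difference quotient of $F$ is an average of a partial derivative, so $G_t$ is Lipschitz uniformly in $t$. The noise in a step is an isotropic Gaussian with standard deviation proportional to $t^{\gamma-1}$, which gives $\alpha_i=1-2\gamma$.

If the derivatives $\partial_k^{m+1}F$ are bounded, the bias is $O(t^{-m\gamma})=O(t^{-\alpha_i/2})$. Definition 1 then holds provided that $2a\mu>1-2\gamma$.

On the sphere, $G_t(x)=2ax$ exactly. The solvers Fabian1 and Fabian2 of [1] have $a=1$, with $\gamma=0.1$ and $\gamma=0.49$ respectively. For this pair, $\alpha_1=0.8$, $\alpha_2=0.02$ and $\nu=1.99\,d$.
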